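# Blind Separation of Locally Dominant Non-negative Sources under Signed Mixing: Equivalence with Linear Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chan, Ma, Chi and Wang showed that linear programming (LP) recovers $N$ locally dominant non-negative sources from noise-free mixtures. Their model allows mixing coefficients of either sign. We prove that this separation problem is as hard as general LP, even if only one column of the mixing matrix and one data sample are negative. It has a strongly polynomial algorithm if and only if LP does. It can be solved in polynomially many real arithmetic operations if and only if Smale's ninth problem has a positive answer. Estimating a single source to relative error $1/2$ is P-hard, and unconditionally needs $\Omega(\sqrt N)$ parallel arithmetic steps with up to $2^{\sqrt N}$ processors. The sign condition is sharp: under non-negative mixing, we recover all sources exactly in polylogarithmic parallel time, whatever the conditioning. The lower bounds are worst-case results and use ill-conditioned instances.

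***Index Terms***— Blind separation, Local dominance, Linear program, Strongly polynomial algorithm, Parallel complexity

## 1. INTRODUCTION

Non-negative blind source separation (nBSS) arises in hyperspectral unmixing, topic modeling and image analysis [1]. The underlying factorization problem is NP-hard in general [2]. It becomes tractable under *local dominance*, also called separability, which requires each source to be the only active one at some sample [3, 4]. When the mixing coefficients are non-negative, the samples can be normalized, and successive projection finds the $N$ sources in $N$ sequential stages [5]. Random projections need fewer stages, but their number depends on the geometry of the data [6].

Our concern is the model of Chan et al. [3], known as convex analysis of mixtures of non-negative sources (CAMNS). It puts no sign restriction on the mixing. Their CAMNS-LP method solves at most $2(N-1)$ LPs, at a stated worst-case cost of $O(L^{1.5}(N-1)^2)$ for $L$ samples. As is customary for interior-point methods, this estimate omits an accuracy factor, and the accuracy needed to identify an extreme point depends on the data. The LPs are very special, however, because their feasible set is a simplex. One may therefore hope for a method whose cost is polynomial in the dimensions alone, or for a highly parallel one.

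In this paper we show that either improvement would carry over to every LP or, respectively, to every polynomial-time computation. We also prove an unconditional parallel lower bound. All three results need just one negative sample. We then give an exact method of polylogarithmic depth for data with no negative entry.

We know of no earlier hardness result for the CAMNS model. The closest work is that of De Loera, Haddock and Rademacher [7], who reduce rational LP to minimizing the Euclidean norm over a simplex with given vertices. Here the vertices themselves are sought, and our reduction also covers real data. The parallel lower bounds build on the P-hardness of LP [8], Mulmuley's parametric method [9], and the deformed products of Amenta and Ziegler [10]. The parallel method uses the ellipsoid iteration of Cohen et al. [11]; ellipsoidal rounding was applied to separable factorization by Mizutani [12].

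## 2. SYSTEM MODEL

The data are
$$x[n]=As[n],\qquad n=1,\dots,L, \tag{1}$$
with unknown $A\in\mathbb R^{M\times N}$ and $N\le M\le L$. The *samples* $x[n]$ are the columns of a matrix $X$, whose rows are the *observations* $x_i\in\mathbb R^L$. Thus $x_i=\sum_j a_{ij}s_j$, where $s_j\in\mathbb R^L$ are the *sources*. We write $\succeq,\succ$ for entrywise inequalities, $\mathbf 1$ for the all-one vector, and $e_i$ for unit vectors. The assumptions of [3] are:

**(A1)** Every source is nonzero and non-negative.

**(A2)** Every source $j$ has a *pure sample* $\ell_j$, at which $s_j$ is positive and all other sources vanish.

**(A3)** $A\mathbf 1=\mathbf 1$.

**(A4)** $A$ has rank $N$.

Under (A1)–(A4), the sources are exactly the extreme points of $\operatorname{aff}\{x_1,\dots,x_M\}\cap\mathbb R_+^L$ [3, Theorems 1 and 2]. Hence $X$ determines them up to order. A *separator* is an algorithm that returns them. A *rough separator* only returns a vector $\hat s$ with $\|\hat s-s_j\|_2\le\frac12\|s_j\|_2$ for some $j$.

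Our hard instances also satisfy:

**(A5)** $M=N$. One column of $A$ is negative and the other columns are positive. One sample is negative and the other samples are positive.

By (A2), every column of $A$ is a positive multiple of a sample, so $X\succeq0$ if and only if $A\succeq 0$. No departure from non-negative mixing can therefore involve fewer columns or samples than (A5).

Algorithms use $+,-,\times,\div$ and comparisons. An algorithm is *real-polynomial* if, on real data, its operation count is polynomial in the number of input entries [13]. Smale's ninth problem asks for such an algorithm for LP feasibility [14]. An algorithm is *strongly polynomial* if it has such an operation count on rational data, given as pairs of integers, and all intermediate numbers have polynomial bit length.

We use two parallel models.

- In a *$T$-step program with $P$ processors*, each processor performs one operation or sign test per step. Real constants are allowed, and the choice of operations may depend arbitrarily on all earlier signs.
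- In each round of an *$R$-round $(P,\Delta)$-program*, the signs of $P$ polynomials in $X$ of degree at most $\Delta$ are revealed. The output entries are ratios of such polynomials. All polynomials may be chosen according to the earlier signs.

With $P$ and $\Delta$ polynomial in $L$, one round can solve many least-squares problems in the data and compare their results.

## 3. HARDNESS OF SEPARATION UNDER SIGNED MIXING: THEORY

A hyperplane passing close to a nondegenerate vertex of a polyhedron cuts off a simplex. We will turn that simplex into a source convex hull. The difficulty is to place the cut without knowing the vertex. Duality tells us where it belongs, because the optimal duality gap is zero.

### 3.1. Some Basic Facts of Linear Programming

Consider
$$\max\ c^T\xi\quad\text{s.t.}\quad G\xi\preceq b,\ \ \xi\succeq0, \tag{2}$$
with $G\in\mathbb R^{p_1\times p_2}$, and put $d=p_1+p_2+1$. Solving (2) means returning an optimal solution or reporting that none exists. The case $c=0$ decides feasibility. After a common scaling, all data lie in $[-1,1]$.

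We use the classical skew-symmetric form, with an artificial variable and a lexicographic perturbation; see [15]. Let
$$K=\begin{bmatrix}0&-G&\mathbf 1\\ G^T&0&\mathbf 1\\ -\mathbf 1^T&-\mathbf 1^T&0\end{bmatrix},\qquad \bar q=\begin{bmatrix}b\\-c\\0\end{bmatrix},\qquad W=[\,-K\ \ I_d\,].$$
The solutions of $Wv=q$ are the vectors $v=(z,y)$ with $y=Kz+q$. Since $K^T=-K$, any two solutions satisfy
$$q^Tz=z^Ty,\qquad q^Tz+q^Tz'=z^Ty'+y^Tz'. \tag{3}$$
The problem $\min\{q^Tz: Wv=q,\ v\succeq0\}$ is self-dual, so its optimal value is zero whenever it is feasible. We take
$$q(\delta)=\delta^{-1}e_d+\bar q+\sum_{r=1}^d\delta^re_r. \tag{4}$$

A *basis* $B$ indexes $d$ independent columns of $W$. It is *complementary* if it contains exactly one index of each pair $\{i,d+i\}$. The solution of $Wv=q(\delta)$ supported on $B$ has the form
$$v_B(\delta)=\sum_{r=-1}^d\delta^rv^{(r)}.$$
We call a complementary basis *final* if, in each entry indexed by $B$, the first nonzero coefficient of this expansion is positive.

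**Lemma 1.** *Given a final basis, (2) can be solved in $O(d^3)$ operations.*

*Proof.* Compute $(z,y)=\rho v^{(-1)}+v^{(0)}$ as a function of $\rho$. For all large $\rho$, it is a non-negative solution of $Wv=\rho e_d+\bar q$ with $z^Ty=0$. A suitable $\rho$ is found by a ratio test. If $z_d$ vanishes identically in $\rho$, then $z=(\eta,\xi,0)$, where $\xi$ and $\eta$ are primal and dual feasible with zero gap. Thus $\xi$ is optimal.

Conversely, suppose that an optimal pair $(\eta',\xi')$ exists. For large $\rho$, the vector $z'=(\eta',\xi',0)$ gives a non-negative solution with zero gap and $y'_d>0$. By (3), $z_dy'_d=0$. Hence $z_d$ vanishes identically. ∎

Let $\Phi$ be the set of numbers $|f/f'|$, where $f$ and $f'$ range over the nonzero $d\times d$ minors of $[W\ \ \bar q]$. By Cramer's rule, the magnitude of any nonzero entry of the vectors $v^{(r)}$ belongs to $\Phi$. So does the ratio of any two such magnitudes for the same basis.

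### 3.2. Mixtures from a Truncated Vertex

Let $F:\mathbb R^d\to\mathbb R^{L-1}$ be affine, and let $F(z^\star)\succeq0$ have exactly $d$ zero entries $\ell_1,\dots,\ell_d$. Assume that $F_{\ell_1},\dots,F_{\ell_d}$ form an affine coordinate system, and let
$$g=\sum_{j=1}^d\lambda_jF_{\ell_j},\qquad \lambda_j>0. \tag{5}$$
For $\varepsilon>0$, let $\zeta_0=z^\star$, and let $\zeta_j$ be the point with coordinates $(\varepsilon/\lambda_j)e_j$ in this system. Define $\Psi=(F,\ \varepsilon-g)$.

**Lemma 2.** *Suppose that $F(\zeta_j)\succeq0$ for all $j$, as holds for small $\varepsilon$. Let $z_0,\dots,z_d$ be affinely independent points with $F(z_i)\succ0$ and $g(z_i)>\varepsilon$. Then the observations $x_i=\Psi(z_i)$ and the sources $s_j=\Psi(\zeta_j)$, $0\le i,j\le d$, satisfy (1) and (A1)–(A5).*

*Proof.* We have $g(\zeta_0)=0$ and $g(\zeta_j)=\varepsilon$ for $j\ge1$. Hence the sources are non-negative, sample $L$ is pure for $s_0$, and sample $\ell_j$ is pure for $s_j$.

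Let $a_{ij}$ be the barycentric coordinates of $z_i$ with respect to $\zeta_0,\dots,\zeta_d$. The matrix $A$ has unit row sums, and it is invertible because the $z_i$ are affinely independent. Since $\Psi$ is affine, $x_i=\sum_ja_{ij}s_j$. By hypothesis, sample $L$ is negative and the others are positive. Finally, $a_{i0}=x_i[L]/\varepsilon<0$ and $a_{ij}=x_i[\ell_j]/s_j[\ell_j]>0$ for $j\geq1$. ∎

### 3.3. Solving Linear Programs by Separation

For $0<\delta\le1/(6d)$, take
$$F(z)=(z,\ Kz+q(\delta)),\qquad g(z)=q(\delta)^Tz,\qquad \sigma=\frac{\delta^d}{2d},\qquad\varepsilon=\delta\sigma^2 .$$
Let $X(\delta)$ have as rows the values of $\Psi$ at $z^\circ=(1,\dots,1,d+2)$ and at the $d$ points $z^\circ+e_i$. These points are affinely independent. Each satisfies $F\succeq\mathbf 1$, so $g\ge d>\varepsilon$ there by (3). The matrix $X(\delta)$ has size $(d+1)\times(2d+1)$ and is computed directly from (2).

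**Lemma 3.** *Suppose that $\Phi$ does not meet $[\delta^{d+1}/3,\ 3\delta]$. Then $X(\delta)$ satisfies (A1)–(A5). Its only source with a nonzero last entry is $s_0=(v_B(\delta),\varepsilon)$, where $B$ is a complementary basis and is the support of $v_B(\delta)$. Every source agrees with $s_0$ on $B$ within a factor $1\pm\delta$, and has its other entries in $[0,\delta]$.*

*Proof.* The self-dual problem with right side $q(\delta)$ is feasible. It therefore has a basic optimal solution $v^\star=(z^\star,y^\star)=v_B(\delta)$ with zero gap.

Fix $i\in B$, and write $v_i^\star=\sum_ra_r\delta^r$. If two nonzero terms with exponents $r<r'$ had magnitudes within a factor $3$, then $|a_r/a_{r'}|\in\Phi$ would lie in the excluded interval. Thus the nonzero terms are pairwise separated by a factor $3$, and $v_i^\star$ is at least half the largest of their magnitudes.

By (4), $h_i^T=(a_1,\dots,a_d)$ is the row of $W_B^{-1}$ corresponding to $i$. The entries of $W$ lie in $[-1,1]$. Hence, for every column $W_j$,
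$$v_i^\star\ \ge\ \tfrac12\delta^d\|h_i\|_\infty\ \ge\ \sigma|h_i^TW_j|. \tag{6}$$
Taking $j=i$ gives $v_i^\star\ge\sigma$. So $B$ is the support of $v^\star$, and it is complementary because the gap is zero.

The entries of $F$ outside $B$ form an affine coordinate system, and
$$F_i=v_i^\star-\sum_{j\notin B}(h_i^TW_j)F_j,\qquad i\in B. \tag{7}$$
By (3), $g(z)=z^Ty^\star+y^Tz^\star$. This is (5) with every $\lambda_j\ge\sigma$. At each $\zeta_j$, at most one coordinate outside $B$ is nonzero, and it is at most $\varepsilon/\sigma=\delta\sigma$. Now (6) and (7) give $|F_i(\zeta_j)-v_i^\star|\le\delta v_i^\star$ for $i\in B$. Lemma 2 completes the proof. ∎

For integer data, we can simply choose $3\delta<\min\Phi$. For real data, no such bound is at hand, and $\Phi$ may have exponentially many elements. The next lemma shows that these elements occupy only a few widely separated scales. Let $k$ be the number of entries of $(G,b,c)$ and let $J=k+2\le d^2$. Let $D$ be the least power of two with $D\ge(2dJ)^J$.

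**Lemma 4.** *There are no $\varphi_1,\dots,\varphi_J\in\Phi$ with $\varphi_1\le\frac12$ and $\varphi_{j+1}\le\varphi_j^D$ for all $j<J$.*

The proof is in the Appendix. It allows us to search for $\delta$, because every failed attempt uses up one scale.

**Theorem 1. (Reduction from LP)** *If the instances satisfying (A1)–(A5) have a real-polynomial separator, then LP has a real-polynomial algorithm. If they have a strongly polynomial separator, then LP has a strongly polynomial algorithm. The reductions make at most $d^2$ calls and one call, respectively, each with $N=d+1$ and $L=2d+1$.*

*Proof.* For real data, start from $\delta=1/(6d)$ and repeat the following trial.

> **Step 1.** Run the separator on $X(\delta)$. Abort it if it exceeds its time bound or divides by zero. Read a candidate $B$ from its output as in Lemma 3.
>
> **Step 2.** Check that $B$ is a complementary basis with $v_B(\delta)\succeq0$. If there is no candidate or the check fails, set $\psi=\delta^{d+1}/3$ and go to Step 4.
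>
> **Step 3.** If $B$ is final, apply Lemma 1 and stop. Otherwise, choose an entry of $v_B(\delta)$ whose first nonzero coefficient $a_r$ is negative. Set $\psi=|a_r|/\max_{r'>r}|a_{r'}|$.
>
> **Step 4.** Replace $\delta$ by $\psi^D/3$.

We claim that each unsuccessful trial has some $\varphi\in\Phi$ with
$$\psi\le\varphi\le3\delta. \tag{8}$$
After a failure in Step 2, this follows from Lemma 3. In Step 3, the chosen entry is non-negative at the current $\delta$, so
$$|a_r|\le(\delta+\delta^2+\cdots)\max_{r'>r}|a_{r'}|.$$
Then $\varphi=\psi$ satisfies (8).

By (8) and Step 4, $\delta$ decreases, and successive failures give $\varphi_1\le\frac12$ and $\varphi_{j+1}\le\varphi_j^D$. Lemma 4 shows that one of the first $J$ trials succeeds. Step 4 takes $\log_2D=O(d^2\log d)$ squarings, so the total cost is polynomial.

For rational data, clear denominators and let $\Gamma\ge1$ be an integer bound on the resulting magnitudes. After division by $\Gamma$, every nonzero maximal minor has magnitude between $\Gamma^{-d}$ and $d!$. Thus $\Phi\subset[1/U,U]$, where $U=(d\Gamma)^d$. Start instead from
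$$\delta=1/(100U^2). \tag{9}$$
Now (8) is impossible, so the first trial succeeds. All numbers have polynomial bit length. ∎

Appending constant positive samples raises $L$ to any fixed power of $N$. Theorem 1 therefore also holds in the regime $L\gg N$ considered in [3].

### 3.4. Lower Bounds for Parallel Separation

Call an instance *polarized* if all its sources lie within distance $1/10$ of $e_1$, or all lie within $1/10$ of $e_2$. On such an instance, the output of a rough separator is within $0.55+0.1<1/\sqrt2$ of the relevant unit vector. The sign of $\hat s[1]-\hat s[2]$ then tells the two cases apart.

**Theorem 2. (P-hardness)** *Rough separation of rational instances satisfying (A1)–(A5) is P-hard under NC reductions. It is therefore not in NC unless NC = P.*

*Proof.* Evaluating a circuit of NOR gates is P-complete [16]. Let $\mathrm{In}(i)$ be the set of earlier gates feeding gate $i$; a gate without inputs has value 1. Append a gate that negates the output. Following the standard LP encoding of circuits [8, 16], take $c=0$ and the constraints
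$$0\le\xi_i\le1,\qquad \xi_i+\xi_a\le1\ \ (a\in\mathrm{In}(i)),\qquad \xi_i+\sum_{a\in \mathrm{In}(i)}\xi_a\ge1 .$$
By induction on $i$, the only feasible point is the vector of gate values.

Build $X(\delta)$ with $\delta$ as in (9). The basis of Lemma 3 is then final. By the proof of Lemma 1, the $\xi$-part of $v^{(-1)}$ is zero and that of $v^{(0)}$ is the vector of gate values.

All entries of the $v^{(r)}$ have magnitude at most $U$. By Lemma 3, the $\xi$-entries of every source are within $4U\delta$ of the gate values, and all source entries are at most $4U/\delta$. Move the samples of the output gate and its negation to positions 1 and 2, and multiply all other samples by $\delta^2$. This preserves (A1)–(A5). Every source now lies within $4U\delta\sqrt L\le1/10$ of $e_1$ or of $e_2$, according to the circuit's output.

The construction uses only sums, products and powers of polynomial bit length, so it is in NC. ∎

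For arithmetic programs, we can dispense with complexity assumptions. We move the negative sample along a curve so that the answer alternates exponentially often, and then count sign changes in the manner of [9].

**Theorem 3. (Unconditional bound)** *Let $N\ge5$ and $L\ge2N$. Every $R$-round $(P,\Delta)$-program that is a rough separator under (A1)–(A5) satisfies*
$$(R+1)\log_2(17P\Delta)\ \ge\ \frac{N-4}{2}\log_2\frac LN. \tag{10}$$
*For a $T$-step program with $P$ processors, the left side may be replaced by $(T+1)(T+\log_2P+6)$.*

In particular, $T=\Omega(\sqrt N)$ when $P\le2^{\sqrt N}$. Also, $R=\Omega(N)$ when $L\ge N^2$ and $P,\Delta$ are polynomial in $L$.

*Proof.* Put $m=\lfloor(N-1)/2\rfloor$ and $\beta=\lfloor(L-2)/m\rfloor-1$. Then $\beta\ge2L/N-2\ge L/N\ge2$.

Introduce variables $u_j,w_j$ for $1\le j\le m$, and constants $u_0=\frac12$, $w_0=\frac14$. Let $Q_j(a)=w_j-2au_j+a^2$. Writing $\bar\imath=i\bmod2$, define
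$$F_{j,i}=Q_j(i\beta^{j-1})-Q_{j-1}(\bar\imath\beta^{j-1}),\qquad 1\le j\le m,\quad 0\le i\le\beta,$$
and $g=Q_m(t)$, where $t$ is a parameter. If $N$ is even, introduce one more variable, make it an entry of $F$, and add it to $g$. There are now $N-1$ variables. Pad $F$ with the constant 1 to length $L-1$.

We first verify the hypotheses of Lemma 2 for $t\in(\mathbb Z+\frac12)\cap(0,\beta^m)$. Let $t_j$ be the distance from $t$ to $2\beta^j\mathbb Z$. Then $t_j$ is a half-integer in $(0,\beta^j)$, with $t_0=\frac12$ and $t_m=t$. The distances from $t_j$ to the nearest even and odd multiples of $\beta^{j-1}$ are $t_{j-1}$ and $\beta^{j-1}-t_{j-1}$, respectively.

Let $z^\star$ have $u_j=t_j$ and $w_j=t_j^2$, with the extra variable equal to zero. Then
$$F_{j,i}(z^\star)=(t_j-i\beta^{j-1})^2-(t_{j-1}-\bar\imath\beta^{j-1})^2.$$
This vanishes for $i=i_j:=\lfloor t_j/\beta^{j-1}\rfloor$ and $i=i_j+1$, and is positive otherwise. The vanishing entries form a coordinate system, since their linear parts are block triangular with nonsingular diagonal blocks.

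Write $t_j/\beta^{j-1}=\lambda_ji_j+(1-\lambda_j)(i_j+1)$, where $0<\lambda_j<1$. The same weights applied to the parities of $i_j$ and $i_j+1$ give $t_{j-1}/\beta^{j-1}$. Both $Q_j$ and $Q_{j-1}$ are monic quadratics in $a$, so their interpolation errors cancel:
$$\lambda_jF_{j,i_j}+(1-\lambda_j)F_{j,i_j+1}=Q_j(t_j)-Q_{j-1}(t_{j-1}).$$
Summing over $j$ and using $Q_0(\frac12)=0$ proves (5).

Near the point $u_j=0$, $w_j=2j$, with extra variable 1, we have $F\succ0$ and $g\ge w_m-u_m^2>1$ for every $t$. Choose $N$ affinely independent points there, independently of $t$. For one sufficiently small $\varepsilon$, Lemma 2 gives a valid instance $X_t$ at each of the finitely many admissible $t$. Only the last sample depends on $t$, and it is quadratic in $t$.

Now take $t=\nu\beta+\frac12$ for $\nu=0,\dots,\beta^{m-1}-1$. At $z^\star$, the pair $(F_{1,0},F_{1,\beta})/(\beta^2-\beta)$ alternates between $(0,1)$ and $(1,0)$. Use this pair as the first two samples, and multiply the others by a small positive constant. As $\varepsilon\to0$, every $\zeta_j$ tends to $z^\star$. So for small $\varepsilon$ we obtain $\beta^{m-1}$ polarized instances of alternating type.

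Consider an interval of $t$ on which all earlier signs are constant. The polynomials of the next round that are not identically zero in $t$ have at most $2P\Delta$ roots in total. They divide the interval into at most $4P\Delta+1$ intervals or points with constant signs. The final sign of $\hat s[1]-\hat s[2]$ is that of a polynomial of degree at most $8\Delta$ in $t$.

The answer is thus constant on each of at most $(17P\Delta)^{R+1}$ pieces. Alternation requires at least $\beta^{m-1}$ pieces, which gives (10).

Finally, every value computed in $T$ steps is a ratio of polynomials of degree at most $2^T$. Its sign is the sign of their product. Apply (10) with $R=T$ and $\Delta=2^{T+1}$. ∎

## 4. PARALLEL METHOD FOR NON-NEGATIVE MIXING

We now show that none of these lower bounds survives when $A\succeq0$. Inverses and characteristic polynomials of matrices of order at most $L$ take $O(\log^2L)$ parallel steps with polynomially many processors [17]. Ranks follow from the characteristic polynomials of Gram matrices. Keeping each row of $X$ that raises the rank of the preceding rows, we may assume $M=N$. We also ignore zero samples.

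Suppose that a vector $w$ with $A^Tw\succ0$ is known. If $A\succeq0$, we may take $w=\mathbf 1$. The points
$$p_n=x[n]/(w^Tx[n])$$
are convex combinations of the normalized columns $\bar a_j=a_j/(w^Ta_j)$ of $A$. By (A2), these *vertices* occur among the $p_n$. Once $\bar A=[\bar a_1,\dots,\bar a_N]$ is known, (A3) gives $A=\bar A\operatorname{diag}(\bar A^{-1}\mathbf 1)$, and the sources are the rows of $A^{-1}X$.

The idea is to choose an inner product in which most vertices correlate more strongly with themselves than with any other vertex. Step 2 below is a rounded form of the iteration in [11].

> **Given** the points $p_n$. Set $E=\emptyset$ and $\tau=\lceil\log_{4/3}(2L)\rceil$.
>
> **Step 1.** Let $\Pi$ be the orthogonal projector onto $E^\perp$, and let $b_n=\Pi p_n$. Define
> $$H(\omega)=I-\Pi+\sum_n\omega_nb_nb_n^T,\qquad \kappa_n(\omega)=b_n^TH(\omega)^{-1}b_n .$$
>
> **Step 2.** Start from $\omega_n^0=1/(2L)$. Obtain $\omega_n^{t+1}$ by rounding $\omega_n^t\kappa_n(\omega^t)$ up to a multiple of $1/(2L)$. Let $\bar\omega$ be the mean of $\omega^0,\dots,\omega^{\tau-1}$.
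>
> **Step 3.** For all $n$ with $b_n\ne0$, in parallel, maximize $b_n^TH(\bar\omega)^{-1}b_l$ over $l$. Among the maximizers, add a point $p_l$ of largest Euclidean norm to the set $E$.
>
> **Step 4.** Return to Step 1 unless $|E|=N$.

**Lemma 5.** *Each execution of Step 3 adds only vertices, and adds at least half of those still missing.*

*Proof.* The maximizers of a linear function on a simplex form a face. On that face, the Euclidean norm is maximized only at vertices. This proves the first claim.

Let $r\ge1$ vertices be missing. The nonzero $b_n$ keep positive weights and span the range of $\Pi$, so $H$ stays positive definite. We have $\omega_n\kappa_n(\omega)\le1$ and $\sum_n\omega_n\kappa_n(\omega)=r$. Consequently, $\omega_n^t\le1$ and $\sum_n\bar\omega_n\le r+\frac12\le3r/2$.

For $b_n\ne0$, the update gives $\prod_{t<\tau}\kappa_n(\omega^t)\le\omega_n^\tau/\omega_n^0\le2L$. The function
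$$1/\kappa_n(\omega)=\min\{y^TH(\omega)y:\ b_n^Ty=1\}$$
is concave in $\omega$. Concavity and the arithmetic–geometric mean inequality yield $\kappa_n(\bar\omega)\le(2L)^{1/\tau}\le4/3$.

Let the columns of $C$ be the projections of the missing vertices. They form a basis of the range of $\Pi$. We can write $b_n=C\theta_n$, with $\theta_n\succeq0$ and $\mathbf 1^T\theta_n\le1$. Set
$$\Sigma=\sum_n\bar\omega_n\theta_n\theta_n^T,\qquad V=C^TH(\bar\omega)^{-1}C=\Sigma^{-1}.$$
Then $\operatorname{tr}\Sigma\le3r/2$ and $0<V_{ii}\le4/3$.

The linear function generated by missing vertex $i$ vanishes on $E$ and takes the value $V_{ij}$ at missing vertex $j$. If vertex $i$ is not added, some $j\ne i$ must therefore have $V_{ij}\ge V_{ii}$. Taking $y=e_i-\frac12e_j$, we obtain
$$\frac1{\Sigma_{ii}}=\min_{y_i=1}y^TVy\ \le\ V_{ii}-V_{ij}+\tfrac14V_{jj}\ \le\ \tfrac13 .$$
By the trace bound, this can happen for at most $r/2$ indices. ∎

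There are thus $O(\log N\log L)$ weight updates, each taking $O(\log^2L)$ parallel steps. Rounding is done by comparison with the $2L+1$ grid points in $[0,1]$. Because the weights stay on this grid, degrees and bit lengths do not accumulate from one update to the next. We have proved:

**Proposition 1.** *Under (A1)–(A4) and $A\succeq0$, the sources can be recovered exactly and deterministically in $O(\log^4L)$ steps with polynomially many processors. The method uses $O(\log N\log L)$ rounds with $P,\Delta$ polynomial in $L$, for $N\ge 2$. On rational data, it is strongly polynomial and in NC.*

For signed $A$, a suitable $w$ comes from the half-space LP used in semi-non-negative factorization [18]: find $w$ with $w^Tx[n]\ge1$ for every nonzero sample. This system is feasible by (A1) and (A4), and any solution has $A^Tw\succ0$ by (A2). Combining this with Theorem 1 gives the equivalence.

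**Proposition 2.** *Separation under (A1)–(A4) has a real-polynomial algorithm if and only if LP does. It has a strongly polynomial algorithm if and only if LP does. Both statements remain true when (A5) is added.*

## 5. EXAMPLE AND CONCLUSIONS

A small instance of Lemma 2 is
$$\begin{bmatrix}3&1&1&3&-1\\5&2&1&2&-2\\2&1&2&5&-2\end{bmatrix}=\begin{bmatrix}-1&1&1\\-2&2&1\\-2&1&2\end{bmatrix}\begin{bmatrix}2&0&0&2&1\\4&1&0&1&0\\1&0&1&4&0\end{bmatrix}.$$
Its pure samples are 2, 3 and 5. Replace only the last sample by $(-3,-6,-2)^T$. The sources become $(0,0,2,6,1)$, $(1,0,1,4,0)$ and $(0,1,4,9,0)$, and the pure samples become 1, 2 and 5. The positive samples describe a fixed polyhedron, and the negative sample selects one of its vertices, as an LP objective would.

In the full model of [3], then, the simplex structure does not make LP avoidable. An exact separator whose cost is polynomial in the dimensions alone would solve Smale's ninth problem. No arithmetic separator has polylogarithmic depth with polynomially many processors. Both improvements are possible under non-negative mixing, and one negative sample is enough to obstruct them. Our hard instances have nearly coincident sources, so they do not conflict with the good performance on images reported in [3]. We do not know whether the rates in Theorem 3 are optimal.

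## 6. APPENDIX: PROOF OF LEMMA 4

The argument combines a pigeonhole count, as in Siegel's lemma, with rapidly separated test values, as in the Witness Theorem of [13].

Suppose that such a sequence exists, and write $\varphi_j=|f_j/f'_j|$. Regard the minors $f_j,f'_j$ as integer polynomials in the $k$ data entries. Each has degree at most $d$, and the magnitudes of its coefficients sum to at most $d!\le2^{d^2}$. For $\alpha\in\{0,\dots,D-1\}^J$, set
$$Z_\alpha=\prod_{j=1}^Jf_j^{\alpha_j}(f'_j)^{D-\alpha_j}.$$

Any sum of these polynomials over a set of indices $\alpha$ has degree at most $dJD$. It is therefore described by at most $(2dJD)^k$ integer coefficients. Each coefficient has magnitude at most $D^J2^{d^2JD}$, and so takes at most $2^{(d^2+2)JD}$ values. The base-2 logarithm of the number of possible sums is at most
$$(d^2+2)J(2dJ)^kD^{k+1}<(2dJ)^{k+2}D^{k+1}\le D^{J}.$$

There are $2^{D^J}$ index sets, so two of them have the same sum. Subtract these sums, evaluate at the actual data, and divide by $\prod_j(f'_j)^D\ne0$. Absorbing signs gives
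$$\sum_\alpha c_\alpha\,\varphi_1^{\alpha_1}\cdots\varphi_J^{\alpha_J}=0, \tag{11}$$
with coefficients $c_\alpha\in\{-1,0,1\}$, not all zero.

Order the indices by the integer $\sum_j\alpha_jD^{j-1}$. Passing to the next index raises some $\alpha_j$ by one and resets $\alpha_1,\dots,\alpha_{j-1}$ from $D-1$ to $0$. Since $\varphi_i^{D-1}\ge\varphi_{i+1}/\varphi_i$, the monomial is multiplied by
$$\frac{\varphi_j}{\prod_{i<j}\varphi_i^{D-1}}\ \le\ \varphi_1\ \le\ \frac12 .$$
The first nonzero term of the finite sum (11) therefore exceeds, in magnitude, the total magnitude of all later terms. This contradicts (11). ∎

## 7. REFERENCES

[1] X. Fu, K. Huang, N. D. Sidiropoulos, and W.-K. Ma, "Nonnegative matrix factorization for signal and data analytics: Identifiability, algorithms, and applications," arXiv:1803.01257.

[2] S. A. Vavasis, "On the complexity of nonnegative matrix factorization," *SIAM J. Optim.*, 2009.

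[3] T.-H. Chan, W.-K. Ma, C.-Y. Chi, and Y. Wang, "Blind separation of non-negative sources by convex analysis: Effective method using linear programming," *Proc. IEEE ICASSP*, 2008.

[4] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization – provably," *Proc. STOC*, 2012.

[5] N. Gillis and S. A. Vavasis, "Fast and robust recursive algorithms for separable nonnegative matrix factorization," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2014.

[6] A. Damle and Y. Sun, "A geometric approach to archetypal analysis and non-negative matrix factorization," arXiv:1405.4275.

[7] J. A. De Loera, J. Haddock, and L. Rademacher, "The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential," *SIAM J. Comput.*, 2020.

[8] D. Dobkin, R. J. Lipton, and S. Reiss, "Linear programming is log-space hard for P," *Inform. Process. Lett.*, 1979.

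[9] K. Mulmuley, "Lower bounds in a parallel model without bit operations," *SIAM J. Comput.*, 1999.

[10] N. Amenta and G. M. Ziegler, "Deformed products and maximal shadows of polytopes," *Contemp. Math.*, vol. 223, 1999.

[11] M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang, "A near-optimal algorithm for approximating the John ellipsoid," *Proc. COLT*, 2019.

[12] T. Mizutani, "Ellipsoidal rounding for nonnegative matrix factorization under noisy separability," *J. Mach. Learn. Res.*, 2014.

[13] L. Blum, F. Cucker, M. Shub, and S. Smale, *Complexity and Real Computation*, Springer, 1998.

[14] S. Smale, "Mathematical problems for the next century," *Math. Intelligencer*, 1998.

[15] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[16] R. Greenlaw, H. J. Hoover, and W. L. Ruzzo, *Limits to Parallel Computation: P-Completeness Theory*, Oxford Univ. Press, 1995.

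[17] L. Csanky, "Fast parallel matrix inversion algorithms," *SIAM J. Comput.*, 1976.

[18] N. Gillis and A. Kumar, "Exact and heuristic algorithms for semi-nonnegative matrix factorization," *SIAM J. Matrix Anal. Appl.*, 2015.
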